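\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{Robust width and the Lasso without optimality conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang proved that the robust width property of Cahill and Mixon is necessary and sufficient for uniformly stable and robust recovery by the Lasso. His proof combines a comparison of objective values with a separate estimate obtained from the subdifferential of the norm. We show that the comparison alone suffices once it is written in terms of the defect in the triangle inequality. The resulting proof takes a few lines, uses no subdifferentials, and gives a smaller noise constant under the same hypotheses. It applies to every point whose objective value is at most that of the true signal. The companion theorem for the Dantzig selector is also proved.
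\end{abstract}

\begin{keyword}
robust width property; compressed sensing; Lasso; Dantzig selector; triangle inequality
\end{keyword}
\end{frontmatter}

\section{Introduction}

A basic question in compressed sensing is which linear operators allow structured signals to be recovered from few noisy measurements. Many sufficient conditions are known \cite{FR}. For norm minimization under a Euclidean constraint on the residual, Cahill and Mixon \cite{CM} found one that is also necessary, the robust width property. Zhou and Yu \cite{ZY} adapted their argument to $\ell_p$ constraints, and Zhang \cite{Z} showed that the property of \cite{CM} also characterizes recovery by the Lasso and by the Dantzig selector.

Zhang's sufficiency proof for the Lasso, which draws on \cite{CP,CM}, uses minimality twice. A comparison of objective values, followed by a decomposition of the error, bounds the error in the regularizing norm. Then the first-order optimality condition and a lemma on subgradients show that the minimizer satisfies the Dantzig constraint, and this bounds the prediction error.

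In this note we remove the second of these arguments altogether. The comparison of objective values already bounds both errors by a single number, the defect in the triangle inequality for the signal and the error. The two facts needed about the defect follow from one observation: it is a Lipschitz function with known zeros. We obtain \cite[Theorem 1]{Z} with the same range of parameters and the same stability constant, and with the noise constant multiplied by $1-\kappa$.

Several ingredients are classical. Comparing objective values gives the ``basic inequality'' of Lasso theory \cite[Chapter 6]{BG}. For the $\ell_1$ norm, the defect appears coordinatewise in the work of Bickel, Ritov and Tsybakov \cite{BRT}, and de Castro \cite[Lemma A.2]{dC} records a close analogue of our inequality \eqref{basic}. Negahban et al.\ \cite{NRWY} interpret decomposability as equality in the triangle inequality. Our contribution is the way these ideas are combined to reach the full theorem, constants included, from objective values only. The necessity argument was already short, and we keep the test instance of \cite{Z}.

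Throughout, $\mathcal H$ is a finite-dimensional Hilbert space over $\mathbb F\in\{\mathbb R,\mathbb C\}$ with norm $\|\cdot\|_2$, and $\Phi:\mathcal H\to\mathbb F^M$ is linear with adjoint $\Phi^T$. A second norm $\|\cdot\|_\sharp$ on $\mathcal H$ has unit ball $B_\sharp$, and we put
$$\|u\|_\diamond=\sup_{v\in B_\sharp}|\langle v,u\rangle|,\qquad \tau=\sup_{v\in B_\sharp}\|\Phi v\|_2 .$$
The constants $\rho,\alpha,C_0,C_1$ are positive.

\section{Robust width}

\begin{definition}[\cite{CM}]
The operator $\Phi$ has the $(\rho,\alpha)$-robust width property over $B_\sharp$ if, for all $x\in\mathcal H$,
$$\|x\|_2>\rho\|x\|_\sharp\quad\Longrightarrow\quad\|\Phi x\|_2\ge\alpha\|x\|_2 .$$
\end{definition}

As noted in \cite{Z}, for the $\ell_1$ norm this corresponds to a lower bound on a constrained minimal singular value in the sense of Tang and Nehorai \cite{TN}.

\section{Main results}

The signal model is a set $\mathcal A\subseteq\mathcal H$, tied to the norm as follows.

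\begin{definition}[\cite{CM}]\label{cs}
The triple $(\mathcal H,\mathcal A,\|\cdot\|_\sharp)$ is a compressed sensing (CS) space with bound $L$ if $0\in\mathcal A$ and, for each $a\in\mathcal A$, every $z\in\mathcal H$ can be written as $z=z_1+z_2$ with
$$\|a+z_1\|_\sharp=\|a\|_\sharp+\|z_1\|_\sharp,\qquad \|z_2\|_\sharp\le L\|z\|_2 .$$
\end{definition}

Define the \emph{defect} of a pair $x,z\in\mathcal H$ by
$$\delta(x,z)=\|x\|_\sharp+\|z\|_\sharp-\|x+z\|_\sharp .$$
The second bound below restates a computation from the proof of \cite[Theorem 3]{CM}. The first will take the place of the optimality condition.

\begin{lemma}\label{defect}
In a CS space with bound $L$, for all $x,z\in\mathcal H$ and $a\in\mathcal A$,
$$\delta(x,z)\le2\|z\|_\sharp\qquad\text{and}\qquad\delta(x,z)\le2\|x-a\|_\sharp+2L\|z\|_2 .$$
\end{lemma}

\begin{proof}
Moving either argument by $h$ changes $\delta$ by at most $2\|h\|_\sharp$, by the triangle inequality. Now compare $\delta(x,z)$ with $\delta(x,0)=0$ and with $\delta(a,z_1)=0$, where $z_1$ is as in Definition \ref{cs}.
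\end{proof}

The constants in Zhang's theorem depend on a parameter $\kappa$, so we fix it at the outset and prove both implications for each of its values.

\begin{theorem}\label{lasso}
Let $(\mathcal H,\mathcal A,\|\cdot\|_\sharp)$ be a CS space with bound $L$, let $\Phi:\mathcal H\to\mathbb F^M$ be linear, and let $\kappa\in(0,1)$. Consider the following statements.

(a) $\Phi$ has the $(\rho,\alpha)$-robust width property over $B_\sharp$.

(b) Whenever $x^\natural\in\mathcal H$, $\lambda>0$, $\omega\in\mathbb F^M$ and $\|\Phi^T\omega\|_\diamond\le\kappa\lambda$, each minimizer $x^*$ of
$$F(x)=\tfrac12\|\Phi x-(\Phi x^\natural+\omega)\|_2^2+\lambda\|x\|_\sharp$$
obeys
\begin{equation}\label{goal}
\|x^*-x^\natural\|_2\le C_0\|x^\natural-a\|_\sharp+C_1\lambda\qquad\text{for all }a\in\mathcal A.
\end{equation}

If $2L\rho<1-\kappa$, then (a) implies (b) with
$$C_0=\Big(\frac{1-\kappa}{2\rho}-L\Big)^{-1},\qquad C_1=\frac{1-\kappa^2}{\alpha^2\rho},$$
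and hence also with the larger value $C_1=(1+\kappa)/(\alpha^2\rho)$ of \cite{Z}. Conversely, (b) implies (a) with $\rho=2C_0$ and $\alpha=\kappa/(2\tau C_1)$, or with any $\alpha$ if $\tau=0$.
\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$. Put $z=x^*-x^\natural$ and $\delta=\delta(x^\natural,z)$. Then
$$0\ge F(x^*)-F(x^\natural)=\tfrac12\|\Phi z\|_2^2-\operatorname{Re}\langle z,\Phi^T\omega\rangle+\lambda(\|z\|_\sharp-\delta).$$
Since $|\langle z,\Phi^T\omega\rangle|\le\kappa\lambda\|z\|_\sharp$, this gives
\begin{equation}\label{basic}
\frac1{2\lambda}\|\Phi z\|_2^2+(1-\kappa)\|z\|_\sharp\le\delta .
\end{equation}
Fix $a\in\mathcal A$. We may suppose that $\|z\|_2>C_0\|x^\natural-a\|_\sharp$, and then Lemma \ref{defect} yields
\begin{equation}\label{small}
\delta<2(C_0^{-1}+L)\|z\|_2=\frac{1-\kappa}{\rho}\|z\|_2 .
\end{equation}
By \eqref{basic} and \eqref{small} we have $\rho\|z\|_\sharp<\|z\|_2$, so (a) applies to $z$. Inserting $\|z\|_\sharp\ge\delta/2$ into \eqref{basic} gives the middle inequality in
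$$\alpha^2\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\kappa)\lambda\delta<\frac{(1-\kappa^2)\lambda}{\rho}\|z\|_2 .$$
Thus $\|z\|_2<C_1\lambda$, and \eqref{goal} holds.

$(b)\Rightarrow(a)$. Given $x\in\mathcal H$, take $x^\natural=x$ and $\omega=-\Phi x$. The data vanish, so $x^*=0$ is a minimizer for every $\lambda>0$. Moreover,
$$\|\Phi^T\omega\|_\diamond=\sup_{v\in B_\sharp}|\langle\Phi v,\Phi x\rangle|\le\tau\|\Phi x\|_2 .$$
Apply \eqref{goal} with $a=0$ and let $\lambda$ decrease to $\tau\|\Phi x\|_2/\kappa$ to get
$$\|x\|_2\le C_0\|x\|_\sharp+\frac{\tau C_1}{\kappa}\|\Phi x\|_2 .$$
If $\|x\|_2>2C_0\|x\|_\sharp$, the last term must exceed $\frac12\|x\|_2$, which proves (a).
\end{proof}

\begin{remark}
\normalfont
The proof of \eqref{goal} uses only $F(x^*)\le F(x^\natural)$, so it covers every point satisfying this inequality. In that generality the estimate $\|\Phi z\|_2^2\le(1+\kappa)\lambda\|z\|_\sharp$, on which the proof in \cite{Z} rests, is false, and our factor $1-\kappa^2$ is the best possible.

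To see both claims, take $\mathcal H=\mathcal A=\mathbb R$, $\|\cdot\|_\sharp=|\cdot|$, $\Phi$ the identity, and $L=\alpha=1$. Let $\omega=-\kappa\lambda$, $x^\natural=a=2(1+\kappa)\lambda$ and $x^*=0$. Then $F(x^*)=F(x^\natural)=\frac12(2+\kappa)^2\lambda^2$. The error $|z|=2(1+\kappa)\lambda$ violates the estimate above by a factor of two, and it equals the limit of $C_1\lambda$ as $\rho$ increases to $(1-\kappa)/2$.
\end{remark}

For completeness we also prove \cite[Theorem 2]{Z}. Here the prediction error is controlled directly by the constraint, as in \cite{Z}.

\begin{theorem}\label{dantzig}
Let $(\mathcal H,\mathcal A,\|\cdot\|_\sharp)$ be a CS space with bound $L$ and let $\Phi:\mathcal H\to\mathbb F^M$ be linear. Consider the following statements.

(a) $\Phi$ has the $(\rho,\alpha)$-robust width property over $B_\sharp$.

(b) Whenever $x^\natural\in\mathcal H$, $\lambda>0$, $\omega\in\mathbb F^M$ and $\|\Phi^T\omega\|_\diamond\le\lambda$, the bound \eqref{goal} holds for each solution $x^*$ of
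$$\min\|x\|_\sharp\quad\text{subject to}\quad\|\Phi^T(\Phi x-(\Phi x^\natural+\omega))\|_\diamond\le\lambda .$$

If $2L\rho<1$, then (a) implies (b) with
$$C_0=\Big(\frac1{2\rho}-L\Big)^{-1},\qquad C_1=\frac2{\alpha^2\rho}.$$
Conversely, (b) implies (a) with $\rho=2C_0$ and $\alpha=1/(2\tau C_1)$, or with any $\alpha$ if $\tau=0$.
\end{theorem}

\begin{proof}
Assume (a), define $z$ and $\delta$ as before, and suppose again that $\|z\|_2>C_0\|x^\natural-a\|_\sharp$. Since $x^\natural$ is feasible, $\|x^*\|_\sharp\le\|x^\natural\|_\sharp$. Together with Lemma \ref{defect} this gives $\|z\|_\sharp\le\delta<\|z\|_2/\rho$, so (a) applies to $z$. Feasibility of both points gives $\|\Phi^T\Phi z\|_\diamond\le2\lambda$. Hence
$$\alpha^2\|z\|_2^2\le\langle z,\Phi^T\Phi z\rangle\le2\lambda\|z\|_\sharp<\frac{2\lambda}{\rho}\|z\|_2,$$
and $\|z\|_2<C_1\lambda$. For the converse, the Dantzig selector also returns $0$ when the data vanish, so the proof of $(b)\Rightarrow(a)$ in Theorem \ref{lasso} applies with $\kappa=1$.
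\end{proof}

In \cite[Theorem 2]{Z} the converse constant is printed as $\alpha=\kappa/(2\tau C_1)$, although that theorem has no parameter $\kappa$. Theorem \ref{dantzig} implies that version for every $\kappa\in(0,1]$.

\end{document}
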